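# Exact Pointwise Rates for a Regression Model with Multiplicative Noise and an Arbitrary Response Function

Claude

*Autonomous unpublished manuscript*

Chen and Kou estimate $\mathbb E[\rho(V)\mid U=x]$ from biased data, assuming geometric strong mixing, a bound on pair densities, and a bounded integrable $\rho$. We determine how far the last assumption can be weakened. For every nonconstant $\rho$ with a bounded conditional moment of order $\nu>1$, we find the order of the minimax risk and the price of adaptation over Besov balls $B^s_{p,q}(H)$, $s>d/p$. The point is interior, the design density and the weight are known and bounded above and below, and the radius and moment bound are large enough. For bounded $\rho$, the independent-data rate holds exactly when $\int\exp\{-\lambda/(\rho-c)^2\}<\infty$ for some $\lambda$ and $c$. For the conditional mean with $\nu=2$, it holds exactly when $s-d/p<d/4$. For mixing of order $k^{-a}$, with $\nu>2$ and $a>\max\{2,\nu/(\nu-2)\}$, we characterize the functions $\rho$ for which it holds at every smoothness.

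## 1. Introduction

Let $(U,V)$ have density $g$ on $[0,1]^d\times\mathbb R$, let $h$ be the density of $U$, and let $\rho$ be a known Borel function. The aim is to estimate
$$r(x)=\mathbb E[\rho(V)\mid U=x]\tag{1}$$
at a fixed point $x_0\in(0,1)^d$. Under multiplicative noise, also called biased sampling, one observes $n$ consecutive terms of a strictly stationary process $Z_t=(X_t,Y_t)$ with marginal density
$$f=\omega g/\mu,\qquad \mu=\mathbb E\,\omega(U,V).\tag{2}$$

Integrated risks in this model were studied by Chaubey et al. [1] and by Chesneau and Shirazi [2]. Put $\sigma=s-d/p$. For geometrically mixing data, Chen and Kou [3] bound the pointwise risk of a linear wavelet estimator by $n^{-2\sigma/(2\sigma+d)}$, the optimal white noise rate (Cai [4]). Their bound for an adaptive estimator has the extra factor $(\ln n)^3$. Over Hölder classes, the usual adaptive rate has been reached under dependence by Bertin and Klutchnikoff [5] for densities and by Bertin et al. [6] for regression. Hansen [7] treats unbounded responses by assuming a bound on their conditional product moments. These results on dependent data give sufficient conditions for the independent-data rate.

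The assumption $\rho\in L^1\cap L^\infty$ is described in [3] as technical. It excludes both the conditional mean and the conditional distribution function. We show that it cannot simply be removed, whatever estimator is used, and we compute the rate for every $\rho$. To our knowledge, neither this rate nor a necessary condition on $\rho$ was previously available.

The mechanism is as follows. Geometric mixing allows the visits to a small neighborhood of $x_0$ to come in clusters of length $\ln n$. A bound on pair densities prevents this only if the responses in a cluster cannot spread over a set of large Lebesgue measure. The rate therefore depends on the sizes of the level sets of $\rho$. The closest earlier phenomenon we know is the extra logarithmic moment in the central limit theorem under geometric mixing (Doukhan et al. [8]).

Several standard ideas are used. Matching linear estimators with two-point bounds through convexity goes back to Donoho and Liu [9]. The lower bound for adaptation follows Brown and Low [10]. Our adaptive estimator combines the median of means (see [11], which also gives the heavy-tail exponent for independent data) with Lepski's method [12], in the form of Goldenshluger and Nemirovski [13].

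*1.1. Strong Mixing and Assumptions.*

*Definition 1.* The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by $(Z_t)_{t\le0}$ and $B$ determined by $(Z_t)_{t\ge k}$.

Bounded functions $\xi,\xi'$ of this past and this future satisfy Ibragimov's inequality [14]
$$|\operatorname{Cov}(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\alpha(k).\tag{3}$$

Fix $\nu>1$ and put $w(y)=1+|\rho(y)|^\nu$. All constants in the following assumptions are positive and fixed.

*C1.* The density $h$ is known, and $c_1\le h\le1/c_1$.

*C2.* The weight $\omega$ is known, and $c_2\le\omega\le c_3$.

*C3.* The function $\rho$ is not a.e. constant, and $\mathbb E[w(V)\mid U=x]\le M$ for a.e. $x$.

*C4.* $\alpha(k)\le\gamma e^{-c_4k}$ for $k\ge1$.

*C5.* For $k\ge1$, the pair $(Z_0,Z_k)$ has a density $f^{(k)}$ with $|f^{(k)}-f\otimes f|\le c_5$.

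These differ from the assumptions of [3] in two ways. We bound $h$ from above, which lower bounds require. Also, C3 replaces $\rho\in L^1\cap L^\infty$. For bounded $\rho$ and large $M$, its moment bound is automatic.

*1.2. Wavelets and Besov Space.* Let $1\le p,q\le\infty$ and $\sigma=s-d/p>0$. Let $\mathcal P$ consist of the laws of stationary processes satisfying (2) and C1–C5 for which $r$ is the restriction to $[0,1]^d$ of a continuous function of $B^s_{p,q}(\mathbb R^d)$-norm at most $H$. The minimax risk is
$$R_n=\inf_{\hat r}\sup_{\mathcal P}\mathbb E|\hat r-r(x_0)|^2.$$

Write $|B|$ for Lebesgue measure. Fix $B_0\subset\mathbb R$ with $0<|B_0|<\infty$ on which $\rho$ is bounded. Throughout, we assume that the average of $w$ over $B_0$ is less than $M$. We also assume that the average of $\rho$ over $B_0$, as a constant function on the cube, has an extension of norm less than $H$. Both hold when $M$ and $H$ are large.

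The constants in $\lesssim$ and $\asymp$ may depend on the fixed ingredients of the model, but not on $n$, the resolution level or the law in $\mathcal P$.

Let $\varphi$ be a tensor product Daubechies scaling function of regularity greater than $s$. Put
$$K_j(x)=\sum_{k\in\mathbb Z^d}\varphi_{j,k}(x_0)\varphi_{j,k}(x),\qquad \varphi_{j,k}=2^{jd/2}\varphi(2^j\cdot-k).$$
Then $\int K_j=1$ and $|K_j|\lesssim2^{jd}\mathbf 1_{Q_j}$, where $Q_j$ is a cube centered at $x_0$ whose side is a fixed multiple of $2^{-j}$. Let $j_0\ge0$ be the first level with $Q_j\subset[0,1]^d$. For $j\ge j_0$, the projection $\mathbf P_jr(x_0)=\int K_jr$ satisfies [3, 15]
$$|\mathbf P_jr(x_0)-r(x_0)|\lesssim2^{-j\sigma}.\tag{4}$$
For a fixed smooth compactly supported $\zeta_0$, the Besov norm of $\zeta_0(2^j(\cdot-x_0))$ is $O(2^{j\sigma})$ [16].

## 2. Wavelet Estimators and Theorems

For $c\in\mathbb R$ and $\varepsilon>0$, center and truncate $\rho$ by setting
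$$F=F_{c,\varepsilon}=(\rho-c)\,\mathbf 1\{|\rho-c|>\varepsilon w\}.$$
For $\lambda>0$, let $A_\lambda$ be the set of pairs $(y,y')$ such that
$$F(y)^2>\lambda w(y),\quad F(y')^2>\lambda w(y'),\quad F(y)F(y')>\lambda\max\{w(y),w(y')\}.$$
For $v>0$, define
$$\Lambda_\infty(F)=\operatorname{ess\,sup}\frac{F^2}{w},\qquad
\Lambda_v(F)=\inf\Big\{\lambda>0:\ v\iint_{A_\lambda}F(y)F(y')\,dy\,dy'\le\lambda\Big\}.\tag{5}$$
The first quantity will control variances, and the second will control covariances in a window of volume $v$. For $n\ge3$, put
$$S_n(\varepsilon,v)=\inf_{c\in\mathbb R}\big\{\Lambda_\infty(F_{c,\varepsilon})+\Lambda_v(F_{c,\varepsilon})\ln n\big\}.$$
The noise level at resolution $j$ and the rate are
$$e_n(j)=\inf\{\varepsilon>0:S_n(\varepsilon,2^{-jd})\le n\varepsilon^22^{-jd}\},$$
$$\varepsilon_n=\inf\{\varepsilon>0:S_n(\varepsilon,\varepsilon^{d/\sigma})\le n\varepsilon^{2+d/\sigma}\}.\tag{6}$$

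Given $n$ and $j\ge j_0$, take $v=2^{-jd}$ and $\varepsilon=2e_n(j)$. Lemma 9 below allows us to choose $c$ so that $F=F_{c,\varepsilon}$ satisfies
$$\Lambda_\infty(F)+\Lambda_v(F)\ln n<n\varepsilon^2v.\tag{7}$$
From $N$ consecutive observations, compute
$$\hat r_{n,j}=c+\frac{\hat\mu}{N}\sum_{t=1}^N\frac{F(Y_t)K_j(X_t)}{\omega(Z_t)h(X_t)},\qquad
\hat\mu=\Big[\frac1N\sum_{t=1}^N\frac1{\omega(Z_t)}\Big]^{-1}.\tag{8}$$
This is the linear estimator of [3], applied to $F$ and shifted by $c$. Let $\hat r^{\rm lin}_n$ be (8) with $N=n$ and the largest $j$ for which $2^{-j\sigma}>\varepsilon_n$.

For the nonlinear estimator, put $m=\lfloor n/\ln n\rfloor$, $J=\lceil2\ln n\rceil$ and $N=\lfloor n/(2J)\rfloor$, and take $2^{j_1d}\asymp n$. Choose $J$ blocks of $N$ observations, separated by gaps of length $N$. For $j_0\le j\le j_1$, let $\tilde r_j$ be the median of the $J$ values of $\hat r_{m,j}$, and put
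$$I_j=[\tilde r_j-2\kappa e_m(j),\ \tilde r_j+2\kappa e_m(j)].$$
Take the smallest $j$ for which $I_j\cap\dots\cap I_{j_1}$ is nonempty. Let $\hat r_n^{\rm non}$ be the midpoint of this intersection, clipped to $[-M,M]$. The large constant $\kappa\ge1$ depends on $\varphi$ and the constants in C1–C5. The estimator does not use $s,p,q$ or $H$.

**Theorem 2.** *Under C1–C5, $R_n\asymp\varepsilon_n^2$, and $\hat r_n^{\rm lin}$ attains this order.*

**Theorem 3.** *Under C1–C5, with $m=\lfloor n/\ln n\rfloor$,*
$$\sup_{\mathcal P}\mathbb E|\hat r_n^{\rm non}-r(x_0)|^2\lesssim\varepsilon_m^2.$$
*Conversely, fix $\eta>0$. Suppose that a sequence of estimators has risk at most $n^{-\eta}\varepsilon_m^2$ at every law in $\mathcal P$ with constant $r$, for all large $n$. Then its maximal risk over $\mathcal P$ is $\gtrsim\varepsilon_m^2$.*

**Corollary 4.** *Assume C1–C5, let $\rho$ be bounded, and put*
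$$\Theta(t)=\inf_c\sup_{|B|=t}\frac1t\int_B|\rho-c|.$$
*Then $\varepsilon_n$ has the order of the unique root of*
$$n\varepsilon^{2+d/\sigma}=1+\Theta(\varepsilon^{-d/(2\sigma)})^2\ln n.\tag{9}$$
*Moreover, $R_n\asymp n^{-2\sigma/(2\sigma+d)}$ if and only if*
$$\int_{\mathbb R}\exp\Big\{-\frac{\lambda}{(\rho(y)-c)^2}\Big\}\,dy<\infty\quad\text{for some }\lambda>0,\ c\in\mathbb R,\tag{10}$$
*where the integrand is zero when $\rho(y)=c$.*

**Corollary 5.** *Assume C1–C5, and let $\rho(y)=|y|^\beta$ or $|y|^\beta\operatorname{sgn}y$ with $\beta>0$. If $\nu>2$, then $R_n\asymp n^{-2\sigma/(2\sigma+d)}$. If $1<\nu\le2$ and $\nu'=\nu/(\nu-1)$, then*
$$R_n\asymp\begin{cases}n^{-2\sigma/(\nu'\sigma+d)},&\sigma<d(\nu-1)/(\nu+2/\beta),\\[2pt] (\ln n/n)^{2\sigma/(\nu'\sigma+d)},&\sigma\ge d(\nu-1)/(\nu+2/\beta).\end{cases}$$

**Theorem 6.** *Replace C4 by $\alpha(k)\le\gamma k^{-a}$, where $\nu>2$ and $a>\max\{2,\nu/(\nu-2)\}$. Consider the condition that, for some $c$,*
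$$\big|\{T<|\rho-c|\le2T\}\big|\lesssim T^{-a}(1+T)^{\nu(a/2-1)}\quad\text{for all }T>0.\tag{11}$$
*If it holds, then $R_n\lesssim n^{-2\sigma/(2\sigma+d)}$ for every $\sigma>0$. If it fails, then*
$$\limsup_{n\to\infty}n^{2\sigma/(2\sigma+d)}R_n=\infty\quad\text{for every }\sigma\ge\sigma_0:=\frac{d(\nu-1)}{a(\nu-2)-\nu}.$$

*Remark 7.* In the following examples, the rates of Theorems 2 and 3 have the form $(L_n/n)^{2\sigma/(2\sigma+d)}$.

| Response function | Minimax $L_n$ | Adaptive $L_n$ |
|---|---|---|
| $\rho\in L^1\cap L^\infty$ | $1$ | $\ln n$ |
| $(\ln(e+\lvert y\rvert))^{-b}$, $0<b<1/2$ | $(\ln n)^{1-2b}$ | $(\ln n)^{2-2b}$ |
| $\mathbf 1\{y\le y_0\}$ | $\ln n$ | $(\ln n)^2$ |
| $y$, with $\nu=2$ and $\sigma<d/4$ | $1$ | $\ln n$ |
| $y$, with $\nu=2$ and $\sigma\ge d/4$ | $\ln n$ | $(\ln n)^2$ |

The first row lowers the factor $(\ln n)^3$ of [3] to $(\ln n)^{2\sigma/(2\sigma+d)}$, as one would expect from [4–6]. In every row, the converse in Theorem 3 applies to any estimator that is minimax up to logarithms over a ball with larger $\sigma$ and large enough radius.

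*Remark 8.* For bounded $\rho$, condition (11) says that $\rho-c$ belongs to weak $L^a$. For $\rho(y)=y$, it says that $a\ge(2\nu+2)/(\nu-2)$. Hansen's variance bound [7] needs only $a>(2\nu-2)/(\nu-2)$, so C5 cannot replace his product moment assumption between these two exponents. We do not claim that (11) is necessary when $\sigma<\sigma_0$.

## 3. Auxiliary Results

**Lemma 9.**

*(i) We have $\Lambda_v(F)\le\min\{\Lambda_\infty(F),v\|F\|_1^2\}$. The function $S_n(\varepsilon,v)$ is nonincreasing in $\varepsilon$ and nondecreasing in $v$, while $S_n(\varepsilon,v)/v$ is nonincreasing in $v$.*

*(ii) We have $e_n(j)\le e_n(j+1)\le2^{d/2}e_n(j)$. If $2^{-j\sigma}>\varepsilon_n$, then $e_n(j)\le2^{-j\sigma}$. If $2^{-j\sigma}<\varepsilon_n$, then $e_n(j)\ge2^{-j\sigma}$.*

*(iii) For all small $\varepsilon$, uniformly in $c$, we have $\Lambda_\infty(F_{c,\varepsilon})\gtrsim1+c^2$. Also $0<e_n(j)\le1$ and, with $\nu_*=\max\{2,\nu/(\nu-1)\}$,*
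$$n^{-\sigma/(2\sigma+d)}\lesssim\varepsilon_n\lesssim(\ln n/n)^{\sigma/(\nu_*\sigma+d)}.\tag{12}$$

*Proof.* The integral in (5) is at most $\|F\|_1^2$, vanishes for $\lambda\ge\Lambda_\infty(F)$, and is nonincreasing in $\lambda$ and $\varepsilon$. In particular, $\Lambda_v\le\Lambda_{bv}\le b\Lambda_v$ for $b\ge1$. This proves (i). Part (ii) follows by inserting these monotonicity properties into the definitions.

There are two sets of positive measure on which $\rho$ is bounded and takes values in two separated intervals. For each $c$, we have $|\rho-c|\gtrsim1+|c|$ on one of them. This gives the first claim of (iii), the positivity of $e_n(j)$ and the lower bound in (12).

Finally, $F_{0,1}=0$, so $e_n(j)\le1$. For $\varepsilon<1$, the function $F_{0,\varepsilon}$ vanishes unless $|\rho|<T:=\varepsilon^{-1/(\nu-1)}$. Hence $S_n\le(1+\ln n)\max\{1,T^{2-\nu}\}$, which gives the upper bound in (12). □

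**Lemma 10.** *Under C1–C5, the estimator (8) satisfies*
$$\mathbb E|\hat r_{n,j}-\mathbf P_jr(x_0)|^2\lesssim(1+n/N)\,e_n(j)^2,$$
*with a constant that does not depend on $s,p,q,H$.*

*Proof.* Put $\Phi=FK_j/(\omega h)$, and let $\bar\Phi$ be its sample mean. Since $|\rho-c-F|\le\varepsilon w$, assumption C3 gives
$$c+\mu\,\mathbb E\Phi=c+\int K_j(x)\,\mathbb E[F(V)\mid U=x]\,dx=\mathbf P_jr(x_0)+O(\varepsilon).$$
Both $\mu$ and $\hat\mu$ lie in $[c_2,c_3]$, and $\mathbb E[1/\hat\mu]=1/\mu$. By (3) and the summability of $\alpha$, we get $\mathbb E(\hat\mu-\mu)^2\lesssim1/N$. Therefore
$$\mathbb E|\hat\mu\bar\Phi-\mu\,\mathbb E\Phi|^2\lesssim\operatorname{Var}\bar\Phi+\mathbb E\Phi^2/N.\tag{13}$$

By C1–C3,
$$\mathbb E[\mathbf 1_{Q_j}(X_0)w(Y_0)]\lesssim v.\tag{14}$$
Thus $\mathbb E\Phi^2\lesssim\Lambda_\infty(F)/v\le n\varepsilon^2$. Where $F\ne0$, we have $F^2\le\Lambda_\infty w\le\Lambda_\infty|F|/\varepsilon$ a.e., so $\|\Phi\|_\infty\lesssim n\varepsilon$.

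Put $\lambda=n\varepsilon^2v/\ln n$, which exceeds $\Lambda_v(F)$ by (7). Split $F$ into its restrictions to
$$\{F^2\le\lambda w\},\qquad\{F>\sqrt{\lambda w}\},\qquad\{F<-\sqrt{\lambda w}\},$$
and split $\Phi$ accordingly. We claim that each piece has autocovariance $O(\lambda/v)$ at every lag $k\ge1$. For the first piece, this follows from (14) and the Cauchy–Schwarz inequality.

For either of the other pieces, write the covariance as an integral against $f^{(k)}-f\otimes f$. By C5 and (5), the part with $(y,y')\in A_\lambda$ is
$$\lesssim\iint_{A_\lambda}F(y)F(y')\,dy\,dy'\le\lambda/v.$$
On the rest of the support, $F(y)F(y')\le\lambda(w(y)+w(y'))$. There we use $|f^{(k)}-f\otimes f|\le f^{(k)}+f\otimes f$ and (14), and obtain $O(\lambda/v)$ again.

Apply the claim up to lag $C\ln n$, with $C$ large, and apply (3) at larger lags. This gives
$$N\operatorname{Var}\bar\Phi\lesssim n\varepsilon^2+\frac{\lambda\ln n}{v}+(n\varepsilon)^2\sum_{k>C\ln n}e^{-c_4k}\lesssim n\varepsilon^2.$$
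Together with (13), this proves the lemma. □

The responses in one cluster will be drawn independently from a set $B$, so their pairs fill the square $B\times B$. The next lemma shows that disjoint squares carry a fixed fraction of the integral in (5). This is why the bounds match for every $\rho$.

**Lemma 11.** *Let $F=F_{c,\varepsilon}$ and $0<\lambda<\Lambda_v(F)$. There are finitely many disjoint sets $B_i$ of finite positive measure, on which $\rho$ is bounded, such that*
$$B_i\times B_i\subset A_\lambda,\qquad v\sum_i\Big(\int_{B_i}F\Big)^2\ge\lambda/3.$$

*Proof.* The two coordinates of a pair in $A_\lambda$ give $F$ the same sign. For each sign, put
$$G_\pm(z)=\lambda(1+|c\pm z|^\nu)/z,\qquad z>0.$$
This function is continuous. By convexity of the numerator, every set $\{G_\pm<t\}$ is an interval. If $\pm F(y)=z$ and $\pm F(y')=z'$ with $0<z\le z'$, then
$$(y,y')\in A_\lambda\iff G_\pm(z)<z\ \text{ and }\ G_\pm(z')<z.\tag{15}$$

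The integral in (5) exceeds $\lambda/v$. By monotone convergence, it still does so when both coordinates are restricted by $|y|\le L$ and $\pm F(y)\in D_\pm$, for some finite $L$ and compact sets $D_\pm\subset\{z:G_\pm(z)<z\}$.

Fix a sign and drop it from the notation. Partition $D$ successively. Let $z_i$ be the smallest remaining point, and remove the set $D_i$ of remaining points with $G(z)<z_i$. The set $D_i$ contains $z_i$ and is an initial segment of the remaining points. Its removal leaves a compact set. The procedure stops because
$$z_{i+1}-z_i\ge z_{i+1}-G(z_{i+1})\ge\min_{z\in D}(z-G(z))>0.$$

Put $B_i=\{|y|\le L:\pm F(y)\in D_i\}$ and $b_i=\int_{B_i}|F|$. By (15), $B_i\times B_i\subset A_\lambda$. If $z\in D_i$ and $z'\in D_{i'}$ with $i'\ge i+2$, then $G(z')\ge z_{i+1}>z$, so $B_i\times B_{i'}$ does not meet $A_\lambda$. The restricted integral for this sign is therefore at most
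$$\sum b_i^2+2\sum b_ib_{i+1}\le3\sum b_i^2.$$
Add the two signs and discard null sets. □

We next describe the processes used in the lower bounds. Write $\bar\alpha(k)=e^{-c_4k}$ under C4, and $\bar\alpha(k)=k^{-a}$ in the setting of Theorem 6.

*Definition 12.* Fix $j\ge j_0$, $v=2^{-jd}$, positive integers $n,\ell$ and a constant $C_0$. A *scheme* is a finite list of components, indexed by $i\ge1$. Component $i$ has:

- a set $B_i$ of finite positive measure on which $\rho$ is bounded;
- a mass $m_i>0$, a perturbation $\delta_i\in[-1,1]$ and an intensity $u_i\in(0,1]$;
- a kind, either *single*, with $u_i=\ell_i=1$, or *clustered*, with $\ell_i=\ell$.

Averages over $B_i$ are written $\bar w_i,\bar\rho_i,\bar F_i$. The scheme is *admissible* if
$$\sum m_i\bar w_i\le C_0,\tag{A1}$$
$$\sum_{\rm clustered}m_iu_i|B_i|^{-2}\mathbf 1_{B_i}\le v,\tag{A2}$$
$$v\sum_{\rm clustered}m_i/u_i\le C_0\bar\alpha(\ell),\tag{A3}$$
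$$v\sum m_i\delta_i^2/(u_i\ell_i)\le C_0/n.\tag{A4}$$
It is *balanced* if $\sum m_i\delta_i=0$. Its *signal* is $\Delta=\sum m_i\delta_i\bar\rho_i$.

**Lemma 13.** *Suppose that a balanced admissible scheme has $|\Delta|\le C_02^{-j\sigma}$. There are laws $\mathbb P_\tau\in\mathcal P$, $0\le\tau\le1/2$, such that $r$ is constant under $\mathbb P_0$ and the risks $\mathcal R_\tau$ of any estimator based on $N\ge\ell$ observations satisfy*
$$\theta\tau|\Delta|\le\mathcal R_\tau^{1/2}+e^{C\tau^2N/n}\,\mathcal R_0^{1/2}.\tag{16}$$
*The constants $\theta,C>0$ depend only on $C_0$ and the model.*

*Proof.* (i) *The marginal densities.* Let $q_i=\mathbf 1_{B_i}/|B_i|$, including $i=0$. Take a smooth bump $\zeta=\zeta_0(2^j(\cdot-x_0))$, supported in $Q_j$, with $0\le\zeta\le1$ and $\zeta(x_0)=1$. For a small constant $\theta$, define
$$g_\tau(x,y)=h(x)\Big[\Big(1-\theta\sum m_i\Big)q_0(y)+\theta\sum m_i\big(1+\tau\delta_i\zeta(x)\big)q_i(y)\Big].$$
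By (A1) and balance, this is a density with first marginal $h$. The conditional mean of $w$ is at most $\bar w_0+2\theta C_0$. The regression function is
$$r_\tau=r_0+\theta\tau\Delta\zeta,$$
where $r_0=\bar\rho_0+O(\theta)$ is constant and the second term has Besov norm $O(\theta)$. Hence C3 and the Besov constraint hold for small $\theta$.

Decompose
$$g_\tau=g_\tau^\circ+\tfrac12hq_0+\theta\sum_{\rm clustered}m_i(1+\tau\delta_i)h\zeta q_i.$$
The remainder $g^\circ_\tau$ is nonnegative when $\theta C_0\le1/2$. Write
$$\tfrac12\omega hq_0=G_0f_0,\qquad\theta m_i\omega h\zeta q_i=G_if_i\quad(i\text{ clustered}),$$
where $f_0$ and $f_i$ are probability densities. They do not depend on $\tau$, and C1–C2 give
$$G_0\asymp1,\quad f_0\lesssim1,\quad G_i\asymp\theta vm_i,\quad f_i\lesssim\mathbf 1_{B_i}/(v|B_i|).$$
Put $\mu_\tau=\int\omega g_\tau$ and
$$D_\tau=G_0+\sum_{\rm clustered}G_i(1+\tau\delta_i),\qquad P_i=\frac{G_i(1+\tau\delta_i)}{u_iD_\tau},\qquad P=\sum_{\rm clustered}P_i.$$
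Then $P_i\asymp\theta vm_i/u_i$. By (A3), $P\lesssim\theta\bar\alpha(\ell)$, so we may assume that $P\le1/2$. On $[0,1/2]$, the function
$$\Psi(P)=\frac{1-(1-P)^{1/\ell}}P=\frac1\ell\int_0^1(1-zP)^{1/\ell-1}dz$$
satisfies $1/\ell\le\Psi\le2/\ell$ and $|(\ln\Psi)'|\le2$.

(ii) *The process.* Take two independent i.i.d. sequences $(\Xi_t)$ and $(E_t)$. The variable $\Xi_t$ has subprobability density $\omega g_\tau^\circ/\mu_\tau$, and equals an extra symbol $\partial$ with the remaining probability $D_\tau/\mu_\tau$. The variable $E_t$ equals a clustered index $i$ with probability $P_i\Psi(P)$, and equals $0$ otherwise.

Let $i(t)$ be the last nonzero value among $E_{t-\ell+1},\dots,E_t$, or $0$ if there is none. Then $\mathbb P(i(t)\ne0)=1-(1-P\Psi(P))^\ell=P$, so $\mathbb P(i(t)=i)=P_i$.

If $\Xi_t\ne\partial$, set $Z_t=\Xi_t$. Otherwise draw $Z_t$, with fresh randomness, from
$$f_0+u_{i(t)}(f_{i(t)}-f_0),\qquad u_0:=0.$$
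This defines a stationary law $\mathbb P_\tau$. Its marginal density is
$$\frac1{\mu_\tau}\Big[\omega g^\circ_\tau+G_0f_0+\sum_{\rm clustered}G_i(1+\tau\delta_i)f_i\Big]=\frac{\omega g_\tau}{\mu_\tau}.$$

(iii) *The dependence assumptions.* For $k\ge\ell$, we have $\alpha(k)=0$. Outside the event $\{i(0)\ne0\}$, the sequence $(Z_t)_{t\ge1}$ agrees with a function of the variables drawn after time $0$. Thus, for $k<\ell$ and small $\theta$,
$$\alpha(k)\le P\le\gamma\bar\alpha(\ell)\le\gamma\bar\alpha(k).$$

Given $(E_t)$, the observations are independent. Hence $f^{(k)}(z,z')-f(z)f(z')$ is the covariance of the conditional densities of $Z_0$ at $z$ and of $Z_k$ at $z'$. By the Cauchy–Schwarz inequality and (A2), its absolute value is at most
$$\sup_z\sum_{\rm clustered}P_iu_i^2(f_i(z)-f_0(z))^2\lesssim\theta\sup_y\sum_{\rm clustered}\frac{m_iu_i\mathbf 1_{B_i}(y)}{v|B_i|^2}+P\lesssim\theta.$$
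So C5 holds for small $\theta$, which is now fixed.

(iv) *The distance between the laws.* Put $\xi=v\sum m_i|\delta_i|/u_i$. Since $\ell\bar\alpha(\ell)\lesssim1$, conditions (A1), (A3) and (A4) give
$$\xi^2\le\Big(v\sum\frac{m_i\ell_i}{u_i}\Big)\Big(v\sum\frac{m_i\delta_i^2}{u_i\ell_i}\Big)\lesssim\frac1n.$$
When the parameter moves from $0$ to $\tau$, each of $\mu_\tau$, $D_\tau$ and $\Psi(P)$ changes by a factor $1+O(\tau\xi)$. Therefore $\mathbb P(E_t=i)$ changes by a factor $1+O(\tau|\delta_i|+\tau\xi)$. The chi-square divergence between the two laws of $E_t$ is thus
$$\lesssim\tau^2\sum_{\rm clustered}\frac{vm_i}{u_i\ell}(\delta_i^2+\xi^2)\lesssim\frac{\tau^2}n.$$
Here the atom at $0$ has probability at least $1/2$, so by the Cauchy–Schwarz inequality it contributes no more than the other atoms together.

For $\Xi_t$, the same inequality bounds the divergence by a multiple of
$$\tau^2\xi^2+\int\frac{(g_\tau^\circ-g_0^\circ)^2}{g_0^\circ}\lesssim\tau^2\xi^2+\tau^2v\sum_{\rm single}m_i\delta_i^2\lesssim\frac{\tau^2}n.$$

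The sample is obtained from $N$ variables $\Xi_t$ and at most $2N$ variables $E_t$, by a randomization that does not depend on $\tau$. Its likelihood ratio $\mathcal L$ therefore satisfies $\mathbb E_0\mathcal L^2\le e^{2C\tau^2N/n}$. Finally,
$$\theta\tau|\Delta|\le\mathbb E_\tau|\hat r-r_\tau(x_0)|+\mathbb E_0\big[\mathcal L\,|\hat r-r_0|\big],$$
and the Cauchy–Schwarz inequality gives (16). □

**Lemma 14.** *Assume C4. Let $j$ be the first level with $\varepsilon:=2^{-j\sigma}<\varepsilon_n$. For large $n$, there is a balanced admissible scheme with signal $\varepsilon/2$, with $\ell\asymp\ln n$ and with $C_0\ge4$ independent of $n$.*

*Proof.* By (12), $v=2^{-jd}$ is at most a fixed negative power of $n$. We can therefore fix $\eta>0$ so that $\ell=\lceil\eta\ln n\rceil$ satisfies $v+6\ln n/n\le\bar\alpha(\ell)$ for large $n$. Put $C_0=\max\{4,6/\eta\}$.

We first show that, for every $c\in\mathbb R$, some admissible scheme satisfies
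$$\sum m_i\delta_i(\bar\rho_i-c)=\varepsilon.\tag{17}$$
Let $F=F_{c,\varepsilon}$. Since $S_n(\varepsilon,v)>n\varepsilon^2v$, one of two cases occurs.

(i) *The case $\Lambda_\infty(F)>\lambda:=n\varepsilon^2v/2$.* Choose $B_1$ of finite positive measure on which $F$ has constant sign, $F^2>\lambda w$, and $w$ varies by at most a factor $2$. Then $\bar F_1^2\ge\lambda\bar w_1/2$ and $|\bar F_1|\ge\varepsilon\bar w_1$. Take one single component, with
$$m_1=1/\bar w_1,\qquad\delta_1=\varepsilon\bar w_1/\bar F_1.$$
Conditions (17) and (A1)–(A3) hold, and the left side of (A4) is at most $2v\varepsilon^2/\lambda=4/n$.

(ii) *The case $\Lambda_v(F)>\lambda:=n\varepsilon^2v/(2\ln n)$.* Take the sets of Lemma 11. Averaging the inequalities that define $A_\lambda$ and $F$ gives
$$\lambda\bar w_i\le\bar F_i^2,\qquad\varepsilon\bar w_i\le|\bar F_i|.$$
Put $\Gamma=\lambda/3$, and choose $0<\pi_i\le v|B_i|^2$ with $\sum\pi_i\bar F_i^2=\Gamma$. Then $\sum\pi_i\le\sum\pi_i\bar w_i\le1/3$. Take clustered components with
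$$u_i=\min\Big\{1,\frac{\Gamma}{\varepsilon|\bar F_i|}\Big\},\qquad m_i=\frac{\pi_i}{u_i},\qquad\delta_i=\frac{\varepsilon u_i\bar F_i}{\Gamma}.$$
Then $|\delta_i|\le1$ and (17) holds. Condition (A2) holds because the sets are disjoint. The other three conditions follow from
$$\sum m_i\bar w_i\le\sum\pi_i\bar w_i\Big(1+\frac{\varepsilon|\bar F_i|}\Gamma\Big)\le\frac43,$$
$$v\sum\frac{m_i}{u_i}\le v\sum\pi_i\Big(1+\frac{\varepsilon^2\bar F_i^2}{\Gamma^2}\Big)\le\frac v3+\frac{6\ln n}n,$$
$$\frac v\ell\sum\frac{m_i\delta_i^2}{u_i}=\frac{v\varepsilon^2}{\ell\Gamma}=\frac{6\ln n}{\ell n}.$$

It remains to obtain balance. Let $\mathcal K\subset\mathbb R^2$ be the set of points $(\sum m_i\delta_i,\sum m_i\delta_i\bar\rho_i)$ given by admissible schemes. It is symmetric. It is also convex, since schemes can be concatenated and (A1)–(A4) are linear in the masses.

Suppose that $\mathcal K$ misses the ray $\{0\}\times[\varepsilon/2,\infty)$. Separation gives $(b_1,b_2)\ne0$, with $b_2\ge0$, such that
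$$b_1z_1+b_2z_2\le b_2\varepsilon/2\quad\text{for all }z\in\mathcal K.$$
If $b_2>0$, this contradicts (17) with $c=-b_1/b_2$. If $b_2=0$, symmetry forces $z_1=0$ on $\mathcal K$. Then (17) gives $(0,\varepsilon)\in\mathcal K$, again a contradiction. Hence $\mathcal K$ meets the ray and, by convexity, contains $(0,\varepsilon/2)$. □

## 4. Proofs of Theorems

*Proof of Theorem 2.* At the level used by $\hat r_n^{\rm lin}$, Lemma 9 gives $e_n(j)\le2^{-j\sigma}\asymp\varepsilon_n$. Lemma 10 and (4) give the upper bound. For the lower bound, apply Lemma 13 to the scheme of Lemma 14, with $N=n$ and $\tau=1/2$. □

*Proof of Theorem 3.* (i) *Upper bound.* Since $m\lesssim N$, Lemma 10 lets us choose $\kappa$ so that each block estimate is within $\kappa e_m(j)$ of $\mathbf P_jr(x_0)$, except with probability $1/64$. If the median misses this range, at least half of the blocks miss it. Definition 1 and a union bound over subsets of blocks give
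$$\mathbb P\big(|\tilde r_j-\mathbf P_jr(x_0)|>\kappa e_m(j)\big)\le2^J\big(64^{-J/2}+J\alpha(N)\big)\lesssim n^{-2}.$$
There are $O(\ln n)$ levels, and $|r(x_0)|\le M$. The event that some median misses its range therefore contributes $O(1/n)$ to the risk, which is negligible by (12). We work outside this event.

Let $j'$ be the last level with $2^{-j'\sigma}>\varepsilon_m$. By Lemma 9, $e_m(j')\lesssim\varepsilon_m$, and $e_m(j)\ge2^{-(j'+2)\sigma}$ for $j\ge j'+2$. By (4), there is a level $j^*=j'+O(1)$ such that the bias is at most $e_m(j)$ for all $j\ge j^*$. By (12), $j_0\le j^*\le j_1$ for large $n$.

Thus $r(x_0)\in I_j$ for all $j^*\le j\le j_1$, and the selected intersection lies in $I_{j^*}$. The error is at most $4\kappa e_m(j^*)$, which is $O(\varepsilon_m)$ by Lemma 9(ii).

(ii) *Lower bound.* Use Lemma 14 with $m$ in place of $n$, and then Lemma 13 with $N=n$. The exponential in (16) is at most $n^{2C\tau^2}$. Fix $\tau\in(0,1/2]$ with $2C\tau^2\le\eta/4$. The last term in (16) is then at most $n^{-\eta/4}\varepsilon_m$, while the left side has order $\varepsilon_m$. Hence $\mathcal R_\tau\gtrsim\varepsilon_m^2$. □

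Call $c$ a *limit value* of $\rho$ if $|\{|\rho-c|<\eta\}|=\infty$ for every $\eta>0$. If no limit value exists, compactness shows that every set $\{|\rho|\le T\}$ has finite measure. In particular, every bounded $\rho$ has a limit value.

*Proof of Corollary 4.* Put $t=v^{-1/2}$ and $F^{**}(t)=\sup_{|B|=t}t^{-1}\int_B|F|$. We claim that $\Lambda_v(F)\asymp F^{**}(t)^2$.

For $\lambda=F^{**}(t)^2>0$, the set $\{|F|>\sqrt\lambda\}$ has measure at most $t$, and its square contains $A_\lambda$. The integral in (5) is at most $t^2\lambda$, so $\Lambda_v(F)\le\lambda$. Conversely, let $\lambda>\Lambda_v(F)$ and $b=(\lambda\sup w)^{1/2}$. The squares of $\{F>b\}$ and $\{F<-b\}$ lie in $A_\lambda$. Hence $\int_{|F|>b}|F|\le2t\sqrt\lambda$, so $F^{**}(t)\le b+2\sqrt\lambda$. This proves the claim.

We have $|F_{c,\varepsilon}-(\rho-c)|\lesssim\varepsilon$, and the infimum defining $\Theta$ may be restricted to $|c|\le\|\rho\|_\infty$. With Lemma 9(iii), this gives
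$$S_n(\varepsilon,v)\asymp1+\Theta(t)^2\ln n\qquad\text{for }\varepsilon\le1/\ln n\text{ and large }n.$$
The function $\Theta$ is nonincreasing and $t\Theta(t)$ is nondecreasing, so both are continuous. With $t=\varepsilon^{-d/(2\sigma)}$, equation (9) reads $n\varepsilon^2=t^2+(t\Theta(t))^2\ln n$, and its right side decreases in $\varepsilon$. The root is therefore unique, and constant factors in the equation change it only by constant factors. By (12), it has the order of $\varepsilon_n$.

At the root, $\ln t\asymp\ln n$. Since $\Theta$ is monotone, the independent-data rate holds exactly when
$$\Theta(t)\le C/\sqrt{\ln t}\quad\text{for some }C\text{ and all }t\ge2.\tag{18}$$

Suppose that (18) holds, and let $c$ be a limit value. For every $c'$, we have $(\rho-c')^{**}\ge|c-c'|$, so $(\rho-c)^{**}\le2\Theta$. It follows that $|\{|\rho-c|>2C/\sqrt{\ln t}\}|\le t$. With $\lambda=8C^2$, the integrand in (10) exceeds $t^{-2}$ on a set of measure at most $t$. It is bounded by $1$, and is therefore integrable.

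Conversely, (10) and Markov's inequality give $|\{|\rho-c|>\sqrt{2\lambda/\ln t}\}|\lesssim\sqrt t$. Since $\rho$ is bounded, $\Theta(t)\lesssim(\ln t)^{-1/2}+t^{-1/2}$, which gives (18). □

*Proof of Corollary 5.* By (12), it suffices to consider $\varepsilon\le n^{-\eta}$ for a fixed $\eta>0$, with $v=\varepsilon^{d/\sigma}$.

If $\nu>2$, take $c=0$ and $\lambda=1/\ln n$. Both coordinates of a pair in $A_\lambda$ satisfy $|\rho|^{\nu-2}<\ln n$, so the integral in (5) is at most a power of $\ln n$. Hence $\Lambda_v(F)\le1/\ln n$ for large $n$, and $S_n\asymp1$.

If $\nu\le2$, put $T=\varepsilon^{-1/(\nu-1)}$. We show that
$$S_n(\varepsilon,v)\asymp T^{2-\nu}\big(1+\min\{1,vT^{\nu+2/\beta}\}\ln n\big).\tag{19}$$
With $c=0$, we have $\Lambda_\infty(F)\le T^{2-\nu}$ and $\|F\|_1\le2T^{1+1/\beta}$. Lemma 9(i) gives the upper bound.

For the lower bound, fix a small $b>0$. If $|c|\ge bT/2$, Lemma 9(iii) gives $\Lambda_\infty(F)\gtrsim T^2$, which dominates the right side of (19). Otherwise, on $B=\{bT\le\rho\le2bT\}$ we have $\rho-c\ge bT/2>\varepsilon w$. Hence $B\times B\subset A_\lambda$ for some $\lambda\asymp T^{2-\nu}$, and $\int_BF\asymp T^{1+1/\beta}$. It follows that
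$$\Lambda_\infty(F)\ge\lambda,\qquad\Lambda_v(F)\ge\min\Big\{\lambda,\ v\Big(\int_BF\Big)^2\Big\}.$$
This proves (19).

The quantity $vT^{\nu+2/\beta}$ is at least $1$ when $\sigma\ge d(\nu-1)/(\nu+2/\beta)$, and is a positive power of $\varepsilon$ otherwise. Since $T^{2-\nu}\varepsilon^{-2}=\varepsilon^{-\nu'}$, definition (6) gives $n\varepsilon_n^{\nu'+d/\sigma}\asymp\ln n$ in the first case and $n\varepsilon_n^{\nu'+d/\sigma}\asymp1$ in the second. □

*Proof of Theorem 6.* For $T>0$, put
$$W=(1+T)^\nu,\qquad t_T=T^{-a}W^{a/2-1},\qquad v_T=\frac1{Wt_T^2}=T^{2a}W^{1-a}.$$
Thus $t_T$ is the right side of (11). Since $a(\nu-2)>\nu$, we have $v_T\le1$. Moreover, $v_T$ has the order of a positive power of $T$ for $T\le1$, and of a negative power for $T\ge1$.

(i) *Sufficiency.* Use (8) with $N=n$ and $F=\rho-c$, without truncation. Split $F$ over the sets $\{T<|F|\le2T\}$, $T\in2^{\mathbb Z}$, and let $\Phi_T$ be the corresponding pieces of $\Phi$. On such a set $w\gtrsim W$, so (14) gives $\mathbb E\Phi_T^2\lesssim T^2/(vW)$. By this bound, C5 and (3), the autocovariance at lag $k\ge1$ is at most a multiple of
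$$T^2v^{-2}\min\{v/W,\ v^2t_T^2,\ k^{-a}\}.$$
Using $\sum_{k\ge1}\min\{z,k^{-a}\}\lesssim z^{1-1/a}$, we obtain
$$nv\operatorname{Var}\bar\Phi_T\lesssim\frac{T^2}W+\min\Big\{\Big(\frac{v_T}v\Big)^{1/a},\Big(\frac v{v_T}\Big)^{1-2/a}\Big\}.$$
Because $\nu>2$ and $a>2$, the square roots of the right side have a sum over $T\in2^{\mathbb Z}$ that is bounded uniformly in $v$. Minkowski's inequality gives $\operatorname{Var}\bar\Phi\lesssim1/(nv)$, and also $\mathbb E\Phi^2\lesssim1/v$. Now (13) and (4), with $2^j\asymp n^{1/(2\sigma+d)}$, prove the upper bound.

(ii) *Necessity.* Let $c$ be a limit value if one exists, and let $c=0$ otherwise. Fix a large $K$. Since (11) fails, there is a $T$ with
$$|\{T<|\rho-c|\le2T\}|\ge2K^at_T.$$
If there is no limit value, the ratio of this measure to $t_T$ is bounded on $(0,K]$, so we may take $T\ge K$.

Choose $v=2^{-jd}$ with $K^{-2a}v_T\le v<2^dK^{-2a}v_T$, and put
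$$\varepsilon=v^{\sigma/d},\qquad\ell=\lfloor K^2W/T^2\rfloor,\qquad n=\lfloor K^2/(v\varepsilon^2)\rfloor.$$
For large $K$, we have $j\ge j_0$ and $v\le v_T$. Since $\sigma\ge\sigma_0$ and $2a\sigma_0\ge d$,
$$\varepsilon\le v_T^{\sigma_0/d}=\Big(\frac T{1+T}\Big)^{2a\sigma_0/d}(1+T)^{1-\nu}\le\frac TW.$$
In particular, $1\le\ell\le n$.

Choose $B_1\subset\{T<|\rho-c|\le2T\}$, of measure $(vW)^{-1/2}\le K^at_T$, on which $\rho-c$ has constant sign. Make it a clustered component with
$$m_1=1/W,\qquad u_1=1,\qquad\delta_1=\varepsilon W/T\le1.$$
Add a second component as follows.

- If $c$ is a limit value, take a clustered component on a set $B_2\subset\{|\rho-c|<T/2\}$ with $|B_2|=|B_1|$, and put $m_2=m_1$, $u_2=1$, $\delta_2=-\delta_1$.
- Otherwise, take a single component with $B_2=B_0$, $m_2=1$ and $\delta_2=-\varepsilon/T$. For large $K$, we again have $|\rho-c|<T/2$ on $B_2$.

The scheme is balanced, and $\varepsilon/2\le|\Delta|\le5\varepsilon/2$. Conditions (A1) and (A2) follow from the choice of the masses and the measures of the sets. Condition (A3) holds because
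$$v/W\lesssim(K^2W/T^2)^{-a}\le\ell^{-a}.$$
Each clustered component contributes $v\varepsilon^2W/(T^2\ell)\lesssim v\varepsilon^2/K^2$ to (A4), and the single component contributes $v\varepsilon^2/T^2\le v\varepsilon^2/K^2$. The scheme is therefore admissible, with $C_0$ independent of $K$.

Lemma 13, with $N=n$ and $\tau=1/2$, gives
$$R_n\gtrsim\varepsilon^2\asymp(K^2/n)^{2\sigma/(2\sigma+d)}.$$
Letting $K\to\infty$ completes the proof. □
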